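\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\T}{\mathcal T}
\newcommand{\HH}{\mathcal H}
\newcommand{\JJ}{\mathcal J}
\newcommand{\FF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\op}[1]{\mathit{#1}}

\title{The Price of Indexing a Trie within Its Joint Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A string can be searched while it is stored in little more than its $k$-th order entropy. Carfagna and Tosoni extended this fact to tries, for an entropy $\HH_k$ that models the outgoing labels of a node as independent. We show that capturing the dependence between siblings can make searching exponentially slower. Our main measure is the joint entropy $\JJ_k\le\HH_k$, which treats the set of outgoing labels as one symbol and reduces to the string entropy on paths. For $k\ge1$ and alphabets of size $\sigma=n^{\Theta(1)}$, consider any deterministic cell-probe index that stores $n$-node tries in $n\JJ_k+R$ bits. If it decides the occurrence of patterns of length $O(\log n)$ with $t\le n^\gamma$ probes, for a small constant $\gamma>0$, then $Rt=\Omega(n)$. The encoding is arbitrary. Thus redundancy $n^{1-\Omega(1)}$ forces polynomial query time, whereas $n\HH_k+O(\sigma^{k+1}\log n)$ bits allow $O(\log n)$ probes per pattern symbol. A similar bound holds over three letters for the label-shape entropy of logarithmic order. Conversely, $o(n)$ extra bits turn any trie representation with parent and label queries, and node names in a range of size $O(n)$, into an index with polylogarithmic slowdown. On our hard tries for $\JJ_1$, the optimal query time is $(n/R)^{\Theta(1)}$ whenever $\log^3n\le n/R\le n^\gamma$.
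\end{abstract}

\section{Introduction}

For strings, compression to the empirical entropy and fast pattern matching go together: the FM-index~\cite{FM} achieves both with one data structure. The XBWT of Ferragina et al.~\cite{XBWT} carries this idea over to labeled trees, where a query counts the nodes reached by a downward path spelling a pattern. Its versions for tries were analysed in terms of the entropy of the labels, plus a linear term~\cite{Hon,KS}. Recently, Carfagna and Tosoni~\cite{CT} defined an empirical entropy $\HH_k$ that covers both the labels and the shape of a trie. For $n$ nodes, alphabet size $\sigma\le n^{1-\Omega(1)}$ and small enough $k$, they showed that $n\HH_k+o(n)$ bits suffice to count a pattern of length $m$ in $O(m(\log\sigma+\log\log n))$ time.

The measure $\HH_k$ charges separately for the presence of each letter below a node. It therefore gains nothing from labels that tend to occur together. There are natural measures that do. The XBWT of a trie is a sequence of sets, and one can take the entropy of the sets themselves, which we call the \emph{joint entropy}. Compact sequences of sets with rank queries also arise in $k$-mer indexes and degenerate strings~\cite{SBWT,BGS}. Another such measure is the \emph{label-shape entropy} of Hucke, Lohrey and Seelbach Benkner~\cite{HLS}, whose contexts include left siblings. Arithmetic coding reaches both measures, up to the size of the model. The question is whether they also have an FM-index, or whether the independence built into $\HH_k$ is needed for fast searching.

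A negative answer requires a lower bound for arbitrary encodings. The classical bounds for substring search~\cite{DL,GM} and function inversion~\cite{Yao}, as well as recent ones for set intersection~\cite{Garg}, concern \emph{systematic} structures, which keep the input in plain form. G\'al and Miltersen~\cite{GM} handle arbitrary encodings when the answers form an error-correcting code, but here the children of a node may influence very few answers. Golynski~\cite{Gol} handles arbitrary encodings through pairs of reciprocal queries, such as a permutation and its inverse. His method is confined to sublogarithmic query times. For permutations this is unavoidable, since $O(\log n/\log\log n)$ time already allows redundancy $o(n)$~\cite{MRRR}.

\paragraph{Our contribution.}
We prove a polynomial lower bound for searching a trie stored close to its joint entropy $\JJ_k$. All our lower bounds are unconditional and concern deterministic worst-case queries in the cell-probe model, with cells of $\Theta(\log n)$ bits. Let $k\ge1$, let the alphabet size be a small power of $n$, and let an index use $n\JJ_k+R$ bits. For a constant $\gamma>0$ we obtain the following (Theorem~\ref{thm:main}).
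\begin{itemize}
\item Deciding whether a pattern of length $O(\log n)$ occurs, with $t\le n^\gamma$ probes, requires $Rt=\Omega(n)$. So redundancy $n^{1-\Omega(1)}$ forces $n^{\Omega(1)}$ probes. Relative to $\HH_k$, redundancy $O(\sigma^{k+1}\log n)$ allows $O(m\log n)$ probes.
\item Rank and select on the XBWT with $t\le n^\gamma$ probes require $Rt=\Omega(n\log\sigma)$. In~\cite{CT} these operations take $O(\log\sigma+\log\log n)$ time with redundancy $o(n)$. That guarantee becomes impossible if $\HH_k$ is replaced by $\JJ_k$.
\item Searching with $O(m)$ probes requires $R=\Omega(n\log\sigma)$.
\end{itemize}
The same statements hold for the label-shape entropy of order $k\ge2$. For that entropy we also prove $Rt\log n=\Omega(n)$ over three letters, when $k\ge\alpha\log n$ for an arbitrarily small constant $\alpha>0$ and $t\le n^\gamma$ (Theorem~\ref{thm:three}).

These results follow from a bound for tables whose rows can be looked up by a constant number of dependent keys (Theorem~\ref{thm:find}). It has the form of Yao's bound for inversion~\cite{Yao}, but it holds for every encoding and for query times up to a small polynomial. We know of no earlier bound for such lookups with both properties. The proof publishes cells as in~\cite{Gol,PV}, compares the actual memory with a uniform one as in~\cite{Viola}, and uses likely probes in the spirit of~\cite{IR}. Its new ingredient is a stopping rule. We interrupt each lookup just before it reads a cell that another lookup of the same row is likely to read. Then every key saves $\Omega(\log\sigma)$ bits, however much the complete lookups overlap.

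We also show that a polynomial in $n/R$ is the right answer. Suppose a representation names the nodes by integers of magnitude $O(n)$ and supports parent and label queries. For $4\le\Delta\le n^{1/5}$, adding $O(n\log^2n/\Delta)$ bits allows counting with $O(m+\Delta^5\log^3n)$ such queries (Theorem~\ref{thm:upper}). This part combines known tools, namely difference covers~\cite{BK} and function inversion~\cite{Hellman,FN}. Inversion has been applied to strings and implicit sets in~\cite{CK,ACDI,BBM}.

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:entropy} defines the entropies. Section~\ref{sec:tables} proves the bounds for tables, and Section~\ref{sec:lower} transfers them to tries. Section~\ref{sec:upper} contains the upper bound, and Section~\ref{sec:conclusions} lists what remains open.

\section{Notation}\label{sec:notation}

\paragraph{Tries.}
Logarithms are in base $2$ and $[n]=\{1,\dots,n\}$. A trie $\T$ has $n$ nodes and edge labels from an ordered alphabet of size $\sigma\ge2$. The edges leaving a node $u$ have distinct labels, which form the set $\op{out}(u)$. The \emph{string} of $u$ is spelled by the path from the root to $u$. The context $\lambda_k(u)$ consists of its last $k$ letters, padded on the left with a special symbol if needed. The query $\op{count}(p)$ returns the number of nodes whose string ends with $p$, and $\op{exists}(p)$ tells whether this number is positive.

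Let $u_1,\dots,u_n$ be the nodes in co-lexicographic order of their strings. The XBWT is the sequence $\op{out}(u_1),\dots,\op{out}(u_n)$. The query $\op{rank}_c(i)$ counts the sets containing $c$ among the first $i$, and $\op{select}_c(j)$ returns the position of the $j$-th such set. Forward search answers $\op{count}(p)$ with two rank queries per letter of $p$~\cite{XBWT,CT}.

\paragraph{Cell probes.}
An \emph{index} for a family of inputs is an injective encoding into $s$ cells of $w$ bits, together with a deterministic query algorithm. The algorithm may depend arbitrarily on the family, and it reads at most $t\ge1$ cells adaptively. We let it run on any memory contents by halting it after $t$ probes. For tries we take $\log(3n)\le w=O(\log n)$. Running times in Section~\ref{sec:upper} refer to the word RAM.

\paragraph{Information.}
We write $H$, $I$ and $\mathrm{KL}$ for Shannon entropy, mutual information and relative entropy, and use two standard facts~\cite{Cover}. For distributions $P,P'$ and an event $A$,
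\begin{equation}\label{eq:kl}
P'(A)\le 1/L\quad\Longrightarrow\quad \mathrm{KL}(P\,\|\,P')\ge P(A)\log L-1 .
\end{equation}
If $X=(X_1,\dots,X_N)$ and $\Gamma$ is a uniform $\rho$-subset of $[N]$ independent of $(X,Z)$, then Han's inequality gives
\begin{equation}\label{eq:han}
H(X_\Gamma\mid Z,\Gamma)\ge(\rho/N)\,H(X\mid Z).
\end{equation}

\section{Entropies that see siblings}\label{sec:entropy}

Let $n_z$ be the number of nodes with context $z$. Among them, let $n_{z,c}$ count those with $c\in\op{out}(u)$, and let $n_{z,A}$ count those with $\op{out}(u)=A$. With $h$ denoting the binary entropy function, the measure of~\cite{CT} is $n\HH_k(\T)=\sum_{z,c}n_z\,h(n_{z,c}/n_z)$.

\begin{definition}[Joint entropy]
The $k$-th order joint entropy of $\T$ is given by
\[
n\JJ_k(\T)=\sum_{z}\sum_{A}n_{z,A}\log\frac{n_z}{n_{z,A}} .
\]
\end{definition}

\begin{proposition}
Every trie satisfies $\JJ_{k+1}\le\JJ_k\le\HH_k$. If $\T$ is a path spelling $S$, then $n\JJ_k(\T)$ equals the unnormalised $k$-th order entropy of $S$ up to $O(\log n)$.
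\end{proposition}

\begin{proof}
For a uniform node $u$, we have $\JJ_k=H(\op{out}(u)\mid\lambda_k(u))$, while $\HH_k$ is the sum of the conditional entropies of the bits ``$c\in\op{out}(u)$''. The inequalities follow from conditioning and subadditivity. On a path, the first $k$ nodes have unique contexts and contribute nothing. The other internal nodes give the symbols of $S$ with their contexts. The leaf adds one new symbol to one context, which costs at most $\log n+\log e$ bits.
\end{proof}

\begin{definition}[Label-shape entropy~\cite{HLS}]
Label each node by its incoming letter and the root by a special symbol. Form the binary tree in which the left child of a node is its first child and the right child is its next sibling, with dummy leaves for the missing ones. The \emph{$k$-history} of a node of this tree consists of the last $k$ pairs (label, direction) on the path leading to it; we pad short histories with a fresh symbol. Then $n\HH^{ls}_k(\T)$ is the sum, over all histories, of the unnormalised zeroth order entropy of the labels of the nodes with that history. Dummy leaves have a label of their own.
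\end{definition}

Our point of comparison is the following consequence of known results.

\begin{proposition}\label{prop:base}
In the cell-probe model, every trie can be stored in $n\HH_k(\T)+O(\sigma^{k+1}\log n)$ bits so that counting a pattern of length $m$ takes $O(m\log n)$ probes.
\end{proposition}

\begin{proof}
As in~\cite{CT}, take for each letter the bitvector of the XBWT positions containing it, and cut it into at most $2\sigma^k$ segments according to the contexts. By~\cite[Theorem 8]{Patrascu}, a bitvector of known length $a\le n$ with a known number $x$ of ones can be stored in $\log\binom ax+O(1)\le a\,h(x/a)+O(1)$ bits, with rank in $O(\log n)$ probes. Its lookup tables do not depend on the input, so they are free in this model. For each segment we also store its starting position, its address and the number of ones before it. A rank query finds its segment by binary search.
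\end{proof}

\section{On the redundancy of a table with several keys}\label{sec:tables}

Throughout this section $L$ is a sufficiently large power of two, and
\[
K=L^{12},\qquad q=K^2,\qquad N=GK
\]
for an integer $G\ge1$. The word size satisfies $\max\{\log q,\log(3N)\}\le w=O(\log q)$.

\begin{definition}[Tables]
Fix distinct elements $\xi_1,\dots,\xi_D$ of the field $\mathbb F_q$. The \emph{keys} of a pair $x=(x_0,x_1)\in\mathbb F_q^2$ are $y_i(x)=x_0+\xi_ix_1$ for $i\in[D]$. A \emph{table} $X$ assigns a pair $X_{g,j}$ to every \emph{row} $(g,j)\in[G]\times[K]$. Rows with the same $g$ form a \emph{group}. The query $\op{member}(g,i,y)$ tells whether some row of group $g$ has $i$-th key $y$. If exactly one row $(g,j)$ does, then $\op{find}(g,i,y)$ returns $j$; otherwise its answer is arbitrary. An index for tables has \emph{redundancy} $R$ if $sw\le2N\log q+R$.
\end{definition}

Any two keys of a pair determine it, so the keys of a uniform pair are uniform and pairwise independent. The \emph{queries of row} $(g,j)$ are the $D$ queries with arguments $(g,i,y_i(X_{g,j}))$. We prove two theorems.

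\begin{theorem}\label{thm:find}
Let $D=100$ and $t\le\sqrt L$. An index that answers $\op{find}$ with $t$ probes has redundancy $\Omega(N\log q/t)$.
\end{theorem}

\begin{theorem}\label{thm:member}
Let $D=40(t+1)$ and $t=O(\log^{1/3}q)$. An index that answers $\op{member}$ with $t$ probes has redundancy $\Omega(N\log q/t^2)$.
\end{theorem}

In both proofs we may assume $R\le N\log q$, and hence $s\le3N$. We let $X$ be a uniform table and $M$ its encoding, so that $H(M)=2N\log q$.

\subsection{Views and their deficit}

\begin{definition}[Deficit]
A \emph{view} is a random variable $Z$ that determines a set $S(Z)$ of \emph{exposed} cells and their contents in $M$. Its \emph{deficit} is
\[
\Phi(Z)=w\,\E\bigl[s-|S(Z)|\bigr]-H(M\mid Z).
\]
\end{definition}

The deficit measures how far the unexposed cells are from uniform.

\begin{lemma}\label{lem:deficit}
\begin{enumerate}
\item Every view has $\Phi\ge0$, and the empty view has $\Phi\le R$.
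\item Adding a variable $Y$ to a view $Z$, without exposing cells, raises $\Phi$ by $I(M;Y\mid Z)\le H(Y\mid Z)$.
\item Let a procedure determined by $Z$ adaptively read distinct unexposed cells. Exposing these cells does not raise $\Phi$. Suppose moreover that $Z$ determines a set of \emph{successful} transcripts, which has probability at most $1/L$ when the unexposed cells are uniform and independent. If the procedure succeeds on $M$ with overall probability $\pi$, then $\Phi$ drops by at least $\pi\log L-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two claims are immediate from the definition. For the third, let $\tau$ be the transcript and $|\tau|$ the number of cells in it. It is a function of $(M,Z)$, so $H(M\mid Z,\tau)=H(M\mid Z)-H(\tau\mid Z)$. Thus $\Phi$ drops by $w\,\E|\tau|-H(\tau\mid Z)$. On uniform cells a transcript has probability $2^{-w|\tau|}$. The drop is therefore the average, over $Z$, of the relative entropy between the actual law of $\tau$ and its law on uniform cells. This is nonnegative, and~\eqref{eq:kl} gives the stated bound.
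\end{proof}

\subsection{Finding a row}

We will repeatedly add a random row to the view, at a cost of $2\log q$ bits, and recover more than that from its queries. A query that returns the right row has done something unlikely for a uniform memory. The difficulty is that the other queries of the row might reuse its cells and then succeed for free. The stopping rule below makes reaching those cells unlikely as well.

\begin{proof}[Proof of Theorem~\ref{thm:find}]
Since $L$ is large, we have $D^2tw\le L/4$.

\emph{The initial view.} Let $P$ be the set of cells that, for some group, are probed on $M$ by the queries of at least $L^6$ rows of that group. The rows of a group make at most $DtK$ probes, so $|P|\le DtN/L^6$. The initial view $Z_0$ consists of $P$ and its contents. Then
\[
H(Z_0)\le w+2wDtN/L^6\le N/L^5,\qquad \Phi(Z_0)\le R+N/L^5 .
\]
We extend the view in rounds. We show that a round lowers $\Phi$ by at least $\log L$, provided that the view $Z$ at its start satisfies
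\begin{equation}\label{eq:info}
I(X;Z)\le (N\log L)/10 .
\end{equation}

\emph{Homes.} Fix a value of $Z$. Let $U$ be a random memory that agrees with the exposed cells and is uniform elsewhere. For a query $Q$ and an unexposed cell $c$, let $a_Q(c)$ be the probability that $Q$ probes $c$ when run on $U$. Then $\sum_ca_Q(c)\le t$. Call an unexposed cell $c$ \emph{crowded} for group $g$ if
\[
\frac1q\sum_{y}a_{(g,i,y)}(c)\ge L^{-5}\quad\text{for some }i .
\]
Each group has at most $DtL^5$ crowded cells. For a query $Q$ to group $g$, let $\op{Home}(Q)$ be the set of unexposed cells $c$ that are not crowded for $g$ and have $a_Q(c)\ge L^{-2}$. These notions stay fixed during the round.

For a row $(g,j)$ and a pair $x$, put $Q_i=(g,i,y_i(x))$ and
\[
\op{cost}(g,j,x)=\sum_i\Pr[Q_i\text{ returns }j\text{ on }U]
+\sum_{i\ne i'}\ \sum_{c\in\op{Home}(Q_{i'})}a_{Q_i}(c).
\]
Call the triple $(g,j,x)$ \emph{ordinary} if its cost is at most $1/(2L)$.

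Fix $g$ and let $j$ and $x$ be uniform and independent. The first sum has expectation at most $D/K$. By Markov's inequality, a cell that is not crowded lies in $\op{Home}(Q_{i'})$ with probability at most $L^{-5}/L^{-2}=L^{-3}$. Since $Q_i$ and $Q_{i'}$ are independent, the second sum has expectation at most $D^2tL^{-3}$. The expected cost is thus at most $1/(2L^2)$. It follows that at most a $1/L$ fraction of all triples fail to be ordinary.

\emph{A round.} Choose a uniform row $(g,j)$, independently of everything else. Add it to the view, together with $x=X_{g,j}$. By Lemma~\ref{lem:deficit}, this raises $\Phi$ by at most $2\log q=48\log L$. Then, for $i=1,\dots,D$, run $Q_i$ on $M$ and expose the cells it reads. Cells exposed before the round are taken from the view. We stop run $i$ just before it probes a cell that
\begin{itemize}
\item[(a)] is crowded for $g$, or
\item[(b)] lies in $\op{Home}(Q_{i'})$ for some $i'\ne i$, or
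\item[(c)] was newly exposed by an earlier run of this round.
\end{itemize}
The run is \emph{successful} if $(g,j,x)$ is ordinary and the run either stops by (b) or (c), or finishes with answer $j$.

\emph{Success is unlikely on uniform cells.} Fix the view just before run $i$, and suppose that the triple is ordinary. Let $W$ be the set of cells newly exposed by the earlier runs of the round, so $|W|\le Dt$. By rules (a) and (b), no cell of $W$ is crowded or lies in $\op{Home}(Q_i)$. Hence $a_{Q_i}(c)<L^{-2}$ for every $c\in W$. By rule (c), run $i$ never reads a cell of $W$. Its law on uniform unexposed cells is therefore its law on $U$. If it succeeds, then the complete query $Q_i$ on $U$ returns $j$, probes the home of another $Q_{i'}$, or probes $W$. The probability of this is at most
\[
\op{cost}(g,j,x)+DtL^{-2}\le 1/L .
\]

\emph{Success is likely on $M$.} All runs succeed unless one of the following three events occurs.
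\begin{enumerate}
\item The triple is not ordinary. Averaged over $Z$, the relative entropy between the law of $(g,j,X_{g,j})$ and the uniform law on triples is
\[
\frac1N\sum_{g,j}\bigl(2\log q-H(X_{g,j}\mid Z)\bigr)\le\frac{I(X;Z)}N .
\]
By~\eqref{eq:kl} and~\eqref{eq:info}, this event has probability at most $1/10+1/\log L$.
\item A query of the row probes a crowded cell on $M$. Such a cell is unexposed, so it is outside $P$ and is probed by fewer than $L^6$ of the $K$ rows of the group. As $j$ is independent of $(M,Z,g)$, this event has probability at most $DtL^5\cdot L^6/K=Dt/L$.
\item For some $i$, another row of the group has the same $i$-th key. This has probability at most $DK/q$.
\end{enumerate}
So each run succeeds with probability at least $1/2$. By Lemma~\ref{lem:deficit}, the whole round lowers $\Phi$ by at least
\[
100\left(\tfrac12\log L-1\right)-48\log L\ge\log L .
\]

\emph{The number of rounds.} A round increases $I(X;Z)$ by at most $2\log q+Dtw\le102\,tw$. Therefore~\eqref{eq:info} holds throughout the first $\rho=\lfloor N\log L/(2040\,tw)\rfloor$ rounds. The deficit is never negative, so
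\[
R\ge\rho\log L-N/L^5=\Omega(N\log q/t).\qedhere
\]
\end{proof}

\subsection{Membership with few probes}

The answer ``yes'' need not be unlikely on a uniform memory, so the preceding proof does not apply to $\op{member}$. For small $t$ we can instead afford to name the cells involved. The use of two queries that meet at a cell follows Golynski~\cite{Gol}.

\begin{proof}[Proof of Theorem~\ref{thm:member}]
Let $P_1$ be the set of cells that, for some group, are probed on $M$ by at least $q/\sqrt K$ of the $Dq$ possible queries to that group. Then $|P_1|\le DtN/\sqrt K$. A \emph{certificate} for a row is either
\begin{itemize}
\item the complete execution of one of its queries, or
\item partial executions of two of its queries, after which both are about to probe the same cell outside $P_1$.
\end{itemize}
Its \emph{support} is the set of at most $2t$ cells outside $P_1$ read by these executions.

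\emph{Every row has $20$ certificates with disjoint supports.} Run its queries in turn, and stop each one just before it probes a cell outside $P_1$ that an earlier run has read. Outside $P_1$, the runs read disjoint sets. A run that finishes is a certificate. A stopped run forms a certificate with a prefix of the run that read its stopping cell, and also with any other run stopped at that cell. Take a maximal collection of such certificates in which no run is used twice, and suppose it has fewer than $20$ members. Then fewer than $40$ runs are used. By maximality, every unused run stops at a cell read by a used run, and no two unused runs stop at the same cell. This gives $D<40+40t$, a contradiction.

Fix $20$ such certificates for each row, as a function of $M$. Let $P_2$ be the set of cells that lie in the supports of more than $Ct$ rows, where $C$ is a large constant. Then $|P_2|\le40N/C$. Let $Z_0$ consist of $P_1$, $P_2$ and their contents. Naming the two sets takes at most $2s\le6N$ bits. Hence $\Phi(Z_0)\le R+6N$ by Lemma~\ref{lem:deficit}, and $H(Z_0)\le0.01\,N\log q$ if $C$ is large enough.

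\emph{Sampling rows.} Choose an independent uniform set $\Gamma$ of $\rho=\lfloor N/(160\,Ct^2)\rfloor$ rows. Call a row of $\Gamma$ \emph{isolated} if, outside $P_2$, its supports meet no support of another row of $\Gamma$. A sampled row fails to be isolated with probability at most $40t\cdot Ct\cdot\rho/N\le1/4$. For $e\in[20]$, let $W_e$ be the union of the $e$-th supports of the isolated rows, minus $P_2$. These sets are disjoint.

Let $Y$ name the sets $W_e$, the isolated rows, and the key indices $i$ used by each of their certificates. Since $|W_e|\le2t\rho$ and $s=O(t^2\rho)$, we have $H(Y\mid\Gamma)=O(\rho t\log(2t))=o(\rho\log q)$. Let $V=(Z_0,\Gamma,Y)$, with only $P_1\cup P_2$ exposed. By~\eqref{eq:han},
\[
H(X_\Gamma\mid V)\ge1.98\,\rho\log q .
\]

\emph{Each $W_e$ is informative.} Given $V$ and the contents $M_{W_e}$, simulate every query for as long as it stays within known cells. Consider an isolated row. If its $e$-th certificate is a complete execution for index $i$, then its $i$-th key is among the at most $K$ values seen to be answered ``yes'' in its group. This leaves at most $Kq$ candidates for its pair. Otherwise its two keys $y,y'$ are seen to lead to a common cell outside $P_1$. By the definition of $P_1$, each $y$ has at most $tq/\sqrt K$ such partners $y'$. In both cases at most $q^2t/\sqrt K$ candidates remain. As $\sqrt K=q^{1/4}$,
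\[
H(X_\Gamma\mid V,M_{W_e})\le2\rho\log q-\tfrac34\rho\log(\sqrt K/t)\le1.82\,\rho\log q .
\]
Thus $I(X_\Gamma;M_{W_e}\mid V)\ge0.16\,\rho\log q$, which gives
\[
H(M_{W_e}\mid X_\Gamma,V)\le w\,\E|W_e|-0.16\,\rho\log q .
\]
Now describe $M$ by $X_\Gamma$, the twenty contents $M_{W_e}$, and the remaining unexposed cells. We obtain $\Phi(V)\ge(20\cdot0.16-2)\rho\log q$. On the other hand, $\Phi(V)\le R+6N+o(\rho\log q)$. Since $\rho\log q=\omega(N)$, the theorem follows.
\end{proof}

\section{Lower bounds for indexing a trie}\label{sec:lower}

We now embed tables in tries. Each level gets its own letters, as in the family that Carfagna and Tosoni use to separate $\HH_k$ from the label entropy.

\begin{definition}[Family $\FF_D$]
Fix an integer $b\ge6$ and let $G=K^{b-1}$. The \emph{scaffold} is the complete trie with $\log K$ binary levels followed by $b-1$ levels of degree $K$, where different levels use different letters. Identify row $(g,j)$ with the scaffold leaf reached by the binary digits of $j$ followed by the base-$K$ digits of $g$. Given a table $X$, attach to this node $D$ leaves with letters $(i,y_i(X_{g,j}))$, for $i\in[D]$. These letters are ordered lexicographically and follow all scaffold letters. The family $\FF_D$ consists of the tries obtained in this way.
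\end{definition}

These tries have $n=\Theta(DK^b)$ nodes and alphabet size $\sigma=\Theta(DK^2)$. In all cases below $\sigma=n^{2/b+o(1)}$, which is an arbitrarily small power of $n$ for large $b$. Constants may depend on $b$.

\begin{theorem}\label{thm:main}
For every $b\ge6$ there is $\gamma>0$ such that the following holds as $L$ grows. Let an index store every $\T\in\FF_D$ in at most $n\JJ_k(\T)+R$ bits, for some $k\ge1$.
\begin{enumerate}
\item If $D=100$ and the index answers $\op{exists}$ on patterns of length at most $b+\log K$ with $t\le n^\gamma$ probes, then $Rt=\Omega(n)$.
\item If $D=100$ and the index answers $\op{rank}$ and $\op{select}$ on the XBWT with $t\le n^\gamma$ probes, then $Rt=\Omega(n\log\sigma)$.
\item If $D=40(t+1)$ and the index answers $\op{exists}$ on patterns of length $b$ with $t\le\log^{1/3}n$ probes, then $Rt^3=\Omega(n\log\sigma)$.
\end{enumerate}
The same holds with $\HH^{ls}_k$ in place of $\JJ_k$, for $k\ge2$.
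\end{theorem}

\begin{proof}
The last letter of a node determines its level. On every level other than that of the rows, all nodes have the same set of outgoing labels. A row has one of $q^2$ sets. Therefore $n\JJ_k(\T)\le2N\log q$ for $k\ge1$.

Likewise, a $2$-history determines the label of its node, except at the first two children of a row, where there are $q$ possibilities each. This uses the fact that two consecutive keys determine the next one. So $n\HH^{ls}_k(\T)\le2N\log q$ for $k\ge2$. In either case, padding the encodings to a common number of cells gives an index for tables with redundancy at most $R+w$. The term $w$ is negligible in the bounds below. Fix $\gamma<1/(24b)$, so that $2n^\gamma\log K\le\sqrt L$.

Let $p$ consist of the digits of $g$ followed by the letter $(i,y)$. Then $|p|=b$ and $\op{exists}(p)=\op{member}(g,i,y)$. Claim 3 follows from Theorem~\ref{thm:member}, since there $N=\Theta(n/t)$.

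Suppose that exactly one row $(g,j)$ has $i$-th key $y$. Prepend to $p$ the letter that stands for $0$ on the last binary level. The new pattern occurs if and only if the last digit of $j$ is $0$. Prepend the correct digit and continue to the left. This answers $\op{find}$ with $t\log K$ probes. Theorem~\ref{thm:find} gives $R=\Omega(N\log q/(t\log K))=\Omega(n/t)$, which is claim 1.

Finally, the scaffold nodes come first in co-lexicographic order, so their positions do not depend on $X$. The rows of group $g$ form an interval; let it start at position $f$. For $c=(i,y)$, the position $\op{select}_c(\op{rank}_c(f-1)+1)$ identifies the row sought by $\op{find}(g,i,y)$. Claim 2 follows from Theorem~\ref{thm:find} with $2t$ probes.
\end{proof}

By claim 3 with constant $t$, an index that searches all these tries with $O(m)$ probes has redundancy $\Omega(n\log\sigma)$. Claim 1 and Proposition~\ref{prop:base} give the exponential separation.

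\begin{corollary}
On $\FF_{100}$, patterns of length $O(\log n)$ can be counted with $O(\log^2n)$ probes in $n\HH_1+O(n^{2/3}\log n)$ bits. For every constant $\varepsilon>0$, deciding their occurrence in $n\JJ_1+O(n^{1-\varepsilon})$ bits takes $n^{\Omega(1)}$ probes.
\end{corollary}

\subsection{An alphabet of three letters}

A label-shape history can remember information that the path labels do not show. This lets us dispense with the large alphabet.

\begin{theorem}\label{thm:three}
For every $\alpha>0$ there are $\gamma>0$ and, for infinitely many $n$, a family of tries over $\{\mathtt0,\mathtt1,\mathtt2\}$ with $\Theta(n)$ nodes each, such that the following holds for all $k\ge\alpha\log n$. Let an index store each trie of the family in at most $R$ bits more than its unnormalised $k$-th order label-shape entropy. If it answers $\op{exists}$ on patterns of length $O(\log n)$ with $t\le n^\gamma$ probes, then $Rt\log n=\Omega(n)$.
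\end{theorem}

\begin{proof}
Take $D=100$, an integer $b\ge\max\{6,13/\alpha\}$, $G=K^{b-1}$, $\kappa=\log K$ and $n=\kappa N$. Write $j$ as a block $B_1$ of $\kappa$ bits and $g$ as blocks $B_2,\dots,B_b$ of $\kappa$ bits each. With exponents denoting repetition, the trie of a table contains, for each row $(g,j)$ and each $i\in[D]$, the string
\[
\mathtt2^1B_1\ \mathtt2^2B_2\cdots\mathtt2^bB_b\ \mathtt2^{b+1}\ \mathtt1^{4\kappa}\ \mathtt2^{b+2}\ \langle i\rangle\,\langle y_i(X_{g,j})\rangle .
\]
The last two fields are binary codes of $7$ and $2\kappa$ bits. Call the path $\mathtt1^{4\kappa}$ the \emph{comb} of the row. We give its $e$-th edge a sibling leaf labeled $\mathtt0$ exactly when the $e$-th of the $4\kappa$ bits of $X_{g,j}$ is one. The trie has $\Theta(n)$ nodes, each with at most two children.

Since $k\ge13\kappa$, a $k$-history shows at least the last $6.5\kappa-2$ levels above its node, including their left siblings, or else it reaches the root. For large $\kappa$ it thus contains the root or a complete run of $\mathtt2$s, and this identifies the level. Below a comb, it also contains the whole comb, and hence $X_{g,j}$. So the history determines the label, except at the first child of each of the $4\kappa N$ nodes where a comb edge starts. There the label is $\mathtt0$ or $\mathtt1$. The unnormalised entropy is therefore at most $4\kappa N=2N\log q$.

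A pattern containing $\mathtt2^{b+2}$ can occur at only one depth. As before, we answer $\op{find}$ by extending a suffix of the displayed string through $B_1$, one bit at a time. This takes $t\kappa$ probes. For $\gamma<1/(24b)$, Theorem~\ref{thm:find} gives $R=\Omega(N/t)=\Omega(n/(t\log n))$.
\end{proof}

\section{An index for any compressed trie}\label{sec:upper}

In this section we show that query time polynomial in $n/R$ and $\log n$ is achievable. Call a representation \emph{$\tau$-navigable} if its nodes have distinct integer names of magnitude $O(n)$, and in time $\tau\ge1$ one can test whether a name is in use and obtain its parent and incoming label.

\begin{theorem}\label{thm:upper}
Let $4\le\Delta\le n^{1/5}$ be an integer. Every $\tau$-navigable representation can be extended by $O(n\log^2n/\Delta)$ bits so that counting a pattern of length $m$ takes $O((m+\Delta^5\log^3n)\tau)$ worst-case time.
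\end{theorem}

We first compare nodes, by applying a difference cover~\cite{BK} to their depths.

\begin{lemma}\label{lem:compare}
With $O(n\log^2n/\Delta)$ extra bits, the co-lexicographic order of two nodes and the length of their longest common suffix can be found in $O(\Delta^2\tau)$ time. The ancestor at a given distance can be found in $O(\Delta\tau+\log n)$ time.
\end{lemma}

\begin{proof}
Let $C=\{0,\dots,\Delta-1\}\cup\{\Delta,2\Delta,\dots,(\Delta-1)\Delta\}$. Every residue modulo $\Delta^2$ is a difference of two elements of $C$. Mark the root and all nodes whose depth lies in $\theta+C$ modulo $\Delta^2$. By averaging, some $\theta$ gives $O(n/\Delta)$ marked nodes. A static dictionary~\cite{FKS} stores, for each of them, its depth, its co-lexicographic rank among marked nodes, and its $2^i$-th marked ancestor for every $i$. We also store the common suffix lengths of consecutive marked nodes, with a sparse table for range minima.

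To compare two nodes, climb from both in lockstep. Within $\Delta^2$ steps we meet different labels, the root, or two marked nodes. In the last case the stored data finish the comparison. To find an ancestor, climb to a marked node, follow jump pointers, and climb the remaining distance. Each climb has at most $\Delta$ steps.
\end{proof}

The next lemma is a case of the inversion method of Hellman and of Fiat and Naor~\cite{Hellman,FN}. We include a proof because we need all preimages and small values of $\Delta$.

\begin{lemma}\label{lem:invert}
Let $P=\Theta(n)$ be prime, and let $f:\mathbb F_P\to[2\lceil P/\Delta\rceil]$ have at most $\Delta$ preimages per value. With $O(n\log^2n/\Delta)$ bits, all preimages of a value can be listed, possibly with repetitions, using $O(\Delta^3\log n)$ evaluations of $f$ and $O(\Delta^4\log n)$ further time.
\end{lemma}

\begin{proof}
Let $a=\lfloor P/(2\Delta(\Delta+1)^2)\rfloor$. Identify the values of $f$ and $a$ further symbols $s_1,\dots,s_a$ with distinct field elements. Let $\psi$ be a random polynomial of degree at most $2\Delta+1$, so that its values are $(2\Delta+2)$-wise independent. Chain $i$ consists of $u_{i,0}=\psi(s_i)$ and $u_{i,e+1}=\psi(f(u_{i,e}))$ for $0\le e<\Delta$. Call it \emph{clean} if its $f$-values are distinct and none occurs on another chain. A dictionary maps the last point of each clean chain to its first point.

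Fix a point $u$, a chain $i$ and a position $e<\Delta$. At least $P^\Delta/2$ sequences of $\Delta+1$ points have distinct $f$-values and have $u$ at position $e$. Each of them is chain $i$ with probability $P^{-\Delta-1}$. Given such a chain, another chain hits one of its $f$-values with probability at most $\Delta(\Delta+1)^2/P$, because until then each of its points is uniform or a repetition. So chain $i$ is clean and has $u_{i,e}=u$ with probability at least $1/(4P)$. These events are disjoint over $(i,e)$, and their union has probability at least $a\Delta/(4P)=\Omega(\Delta^{-2})$. Hence there are $O(\Delta^2\log n)$ polynomials that together cover every point in this way. They and their dictionaries fit in the claimed space.

Given a value $y$, do the following for each polynomial. Iterate $\psi\circ f$ from $\psi(y)$ for at most $\Delta$ steps, until a stored last point appears. Then regenerate that chain and report its point with value $y$, if there is one. When a clean chain covers a preimage of $y$, the walk stays on that chain. Clean chains are disjoint, so the walk finds the right last point.
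\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Cut the co-lexicographic order into blocks of $\Delta$ nodes and store the first node of each block. Take a prime $P=O(n)$ larger than all names. Let $f$ map a node to its block, and an unused name $x$ to a dummy block indexed by $\lfloor x/\Delta\rfloor$. By binary search and Lemma~\ref{lem:compare}, evaluating $f$ takes $O(\Delta^2\tau\log n)$ time. Using Lemma~\ref{lem:invert}, we can list a block and sort it. This gives the node of any co-lexicographic rank in $O(\Delta^5\tau\log^2n)$ time.

The nodes whose string ends with $p$ form an interval, whose ends we find by two binary searches. As in~\cite{MM}, we avoid reading the pattern repeatedly. Keep the node $v$ that shares the longest suffix with $p$ so far, and the length $\ell$ of this suffix. For a new node $u$, compute the length $\ell'$ of its longest common suffix with $v$. If $\ell'<\ell$, the ancestor of $u$ at distance $\ell'$ decides the comparison with $p$. Otherwise, jump to the ancestor at distance $\ell$, compare letter by letter, and update $v$ and $\ell$. Since $\ell$ never decreases, there are $O(m+\log n)$ letter comparisons in total.
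\end{proof}

\subsection{Reaching the entropies}

A \emph{state map} $\varphi$ assigns states to nodes so that the state of a child of $u$ is determined by $\varphi(u)$, $\op{out}(u)$ and the child's label. Define $\JJ_\varphi$ like $\JJ_k$, with states in place of contexts. The \emph{model size} $\mu$ is the sum of $|A|+1$ over the distinct pairs $(z,A)=(\varphi(u),\op{out}(u))$.

The choice $\varphi=\lambda_k$ gives $\JJ_k$. If $\varphi(u)$ is the $k$-history of the left child of $u$ in the binary encoding, then $\JJ_\varphi\le\HH^{ls}_k$. Indeed, multiplying the empirical label probabilities along a list of siblings gives a sub-probability distribution on sets for each state, and Gibbs' inequality applies.

\begin{corollary}\label{cor:upper}
For every state map and every integer $4\le\Delta\le n^{1/5}$, a trie can be stored in $n\JJ_\varphi+O(\mu\log n+n\log^2n/\Delta)$ bits so that counting takes $O(m\Delta^2\log n+\Delta^7\log^4n)$ time.
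\end{corollary}

\begin{proof}
We build a representation with $\tau=O(\Delta^2\log n)$ by tree covering, as in~\cite{FarzanMunro}, and apply Theorem~\ref{thm:upper}. The model stores the sets, their cumulative frequencies and the children's states in $O(\mu\log n)$ bits.

Process the nodes bottom-up. At a node $u$, scan the children in order, collecting the edge to each child and the edges left over below it. Whenever at least $\Delta$ edges have been collected, close them into a \emph{piece} with top $u$. Fewer than $\Delta$ edges are left over at each node, and those left at the root form a last piece. There are $O(n/\Delta)$ pieces, each with fewer than $2\Delta$ edges. A node other than the root is named by the piece of its incoming edge and its pre-order position there.

For each piece, store the name and model entry of its top, and the range of the top's children that it contains. For each of its other nodes that is itself a top, store its position and the number of its children that lie in other pieces. This takes $O(n\log n/\Delta)$ bits overall. Then encode the sets $\op{out}(v)$ of the nodes named by the piece, in pre-order, by arithmetic coding conditioned on $\varphi(v)$. These codes take at most $n\JJ_\varphi$ bits plus two bits per piece. A query decodes a whole piece with exact integers of $O(\Delta)$ words. Each of its $O(\Delta)$ nodes needs one binary search in the model, so the time is $O(\Delta^2\log n)$.
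\end{proof}

In particular, if $\mu=o(n/\log n)$, then $\Delta=\lceil\log^3n\rceil$ gives $n\JJ_\varphi+o(n)$ bits and polylogarithmic time per pattern symbol. On the hard family, the upper and lower bounds agree up to the exponent.

\begin{corollary}
Let $\gamma<1/(24b)$ be a positive constant and let $\log^3n\le n/R\le n^\gamma$. Among indexes for $\FF_{100}$ that use $n\JJ_1+R$ bits, the least worst-case number of probes for counting patterns of length at most $b+\log K$ is $(n/R)^{\Theta(1)}$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, either $t>n^\gamma\ge n/R$ or $t=\Omega(n/R)$. For the upper bound, the rows have $K$ contexts and at most $q^2$ sets, so $\mu=O(K^5)$ and $\mu\log n=o(R)$. Apply Corollary~\ref{cor:upper} with $\Delta$ a sufficiently large multiple of $(n/R)\log^2n$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We studied whether the link between entropy and indexing survives when the entropy of a trie accounts for dependent siblings. Relative to the measure of Carfagna and Tosoni, logarithmically many probes per symbol suffice with little redundancy beyond the model. Relative to the joint entropy over polynomial alphabets, and to the label-shape entropy of logarithmic order over three letters, redundancy $n^{1-\Omega(1)}$ forces polynomial query time. Still, redundancy $o(n)$ is compatible with polylogarithmic time per symbol whenever the model is small.

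We have not determined the exponent in the trade-off: our lower bound is linear in $n/R$, while our upper bound has degree seven. The lower bounds are proved only for deterministic queries, for $t\le n^\gamma$, and for $k\ge1$. We also do not know whether the bound $Rt=\Omega(n\log\sigma)$, proved here for rank and select, holds for $\op{exists}$ over the same range of $t$.

\end{document}
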